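# The Advantage of Active Learning in Stationary Gaussian Processes: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor that picks each location after seeing its earlier readings can learn more than one that follows a fixed plan. For Gaussian processes (GPs) with unknown kernel parameters, Krause and Guestrin (2007) bounded this advantage in terms of the parameter entropy. We determine how far their bound can be improved for stationary GPs on a regular grid, in fixed dimension, with Gaussian noise and a bounded signal-to-noise ratio. First, we construct an oscillating isotropic kernel on a line whose only unknown parameter is its bandwidth. Every a priori design of $k$ observations gains $O(\sqrt k)$ nats, whereas a two-round policy gains $\Omega(k)$ nats and meets their bound to within $O(\sqrt k)$. Second, we prove that this separation is the largest possible, however uncertain the kernel is. If a priori designs gain at most $N$ nats, where $1\le N\le k$ and $k$ is large, then the largest possible sequential gain is of order exactly $k\log(1+N/\sqrt k)$. These results concern the entropy criterion, measured above the entropy of the noise. The example also applies to the mutual information criterion, and so does the upper bound under fine discretization.

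**Keywords:** Gaussian processes, sequential design, adaptivity gap, stationarity

## 1 Introduction

Consider a robot that can take $k$ measurements along a river transect. A list of locations fixed in advance, called an *a priori design*, is easy to carry out. A *sequential policy*, which reacts to the data, is harder to deploy, so it is useful to know the most that it can gain.

For a GP with a known kernel, sequential selection gives no advantage in entropy. For a kernel with an unknown parameter $\Theta$, Krause and Guestrin (2007, Theorem 1) bound the value of every policy by a sum of two terms. One is the value of designing with advance knowledge of $\Theta$, and the other is the parameter entropy $H(\Theta)$. Two questions arise. Can a policy really collect all of $H(\Theta)$ when fixed designs collect almost none of it? And what limits the advantage when the prior is so diffuse that $H(\Theta)$ gives no useful bound?

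Later work has studied neighbouring questions. Hoang et al. (2014) compute nearly Bayes-optimal policies for GPs with unknown parameters. Avron et al. (2019) give a sampling distribution on an interval that is nearly optimal for ridge regression with any stationary kernel. Meyer and Musco (2020) extend this to an unknown kernel, with a sample bound that grows with the logarithm of the number of candidates. These last two papers are the closest to our upper bound, but they do not bound the information available to a sequential policy. Maiti et al. (2026) prove a polynomial advantage of adaptivity for best-arm identification in linear bandits, using a union of balls in different subspaces. Here every location has the same marginal law under each kernel, so no region is better a priori. We know of no earlier determination of the advantage in this setting.

Our contributions are:

- An isotropic GP on a line, with unknown bandwidth, on which the bound of Krause and Guestrin is asymptotically an equality, with $H(\Theta)$ as its leading term;
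- An upper bound with no dependence on $H(\Theta)$, for stationary kernels on grids of fixed dimension with a bounded signal-to-noise ratio;
- Matching examples, which show that this upper bound is sharp up to a constant factor.

## 2 Stationary Gaussian Processes

The locations form a grid $\mathcal V=\{0,\dots,L-1\}^d$. The parameter $\Theta$ takes finitely many values and has an arbitrary prior $P$. Given $\Theta=\theta$, the field $F$ is a centred GP on $\mathbb Z^d$ with
$$\operatorname{Cov}(F(x),F(y))=\mathcal K_\theta(x-y),\qquad \mathcal K_\theta(0)\le\rho .$$
The measurement at $x$ is $\mathcal X_x=F(x)+\xi_x$, where the $\xi_x$ are independent standard normal variables, independent of $(\Theta,F)$. Thus $\rho$ bounds the signal-to-noise ratio. We call this a *stationary instance*. We place no restriction on $L$ or on the number of kernels.

The parameter is a *bandwidth* if $\mathcal K_\theta(x)=\mathcal K(x/\theta)$ for a single kernel $\mathcal K$ on $\mathbb R^d$. For $d=1$, every stationary kernel is isotropic.

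## 3 Criteria for selecting observations

A policy $\pi$ selects $k\le|\mathcal V|$ distinct locations $x_1,\dots,x_k$, each as a function of the earlier measurements. Its observations are denoted by $\mathcal X_\pi$. An a priori design is a fixed set $\mathcal A$ of $k$ locations. Logarithms are natural.

**Entropy.** Differential entropy depends on the unit of measurement, so we subtract the entropy of the noise:
$$G(\pi)=H(\mathcal X_\pi)-\tfrac k2\log(2\pi e)=I(F;\mathcal X_\pi).$$
This *gain* ranks policies exactly as the entropy does. Write $G(\mathcal A\mid\theta)$ for the gain when $\Theta=\theta$ is known, and set
$$\mathrm{SEQ}=\sup_\pi G(\pi),\qquad \mathrm{APR}=\max_{\mathcal A}G(\mathcal A),\qquad \mathrm{ORC}=\sum_\theta P(\theta)\max_{\mathcal A}G(\mathcal A\mid\theta).$$
The bound of Krause and Guestrin then reads
$$\mathrm{SEQ}\le \mathrm{ORC}+H(\Theta). \tag{3.1}$$

**Mutual information.** They prove the same inequality for the criterion
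$$\mathrm{MI}(\mathcal X_\pi)=\mathbb E\left[\log\frac{p(\mathcal X_{\mathcal A}\mid \mathcal X_{\mathcal V\setminus\mathcal A})}{p(\mathcal X_{\mathcal A})}\bigg|_{\mathcal A=\pi}\right].$$
Here the densities are those of a fixed set, evaluated at the set that $\pi$ selects. The two criteria are related through $\kappa_{\mathcal A}=I(F;\mathcal X_{\mathcal A}\mid\mathcal X_{\mathcal V\setminus\mathcal A})$.

**Proposition 1.** *For every set,*
$$G(\mathcal A)-\mathrm{MI}(\mathcal X_{\mathcal A})=\kappa_{\mathcal A}\le\tfrac12\sum_{x\in\mathcal A}\mathbb E\operatorname{Var}(F(x)\mid\mathcal X_{\mathcal V\setminus\mathcal A}).$$
*For every policy, $0\le G(\pi)-\mathrm{MI}(\mathcal X_\pi)\le\sum_{\mathcal A}(\kappa_{\mathcal A}+\sqrt{\kappa_{\mathcal A}})$, where the sum is over the sets that $\pi$ can select.*

All proofs are in Appendix A.

We call an instance *finely discretized* if $\kappa_{\mathcal A}\le1$ whenever $|\mathcal A|=k$. For fixed $k$ and finitely many continuous kernels, this holds on every sufficiently fine grid in a fixed cube. Indeed, an average of nearby unselected measurements then estimates $F(x)$ as accurately as desired.

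## 4 Sharp bounds on the advantage of sequential design

We begin with the example.

**Theorem 2.** *Let $k\ge2^{17}$ and $n=\lfloor k/8\rfloor$. Suppose that*
$$16/\sqrt n\le\delta\le 1/8,\qquad 0\le b\le1-\delta,\qquad 2\le m\le(\delta\sqrt n/8)^n,$$
*with $m$ an integer. There are an isotropic kernel $\mathcal K$ on $\mathbb R$ with $\mathcal K(0)=b+\delta$, and a uniform prior on $m$ bandwidths, such that for $d=1$ and all sufficiently large $L$:*

1. *The instance is finely discretized, and $\mathrm{APR}$ and $\mathrm{ORC}$ are at most $\frac12\log(1+bk)+\frac12k\delta$.*
2. *$I(\Theta;\mathcal X_{\mathcal A})\le\frac12|\mathcal A|\delta$ for sets $\mathcal A$ of every size.*
3. *A two-round policy $\pi$ with $k$ observations identifies $\Theta$ with probability at least $1-3\delta$, and*
$$G(\pi)\ge\mathrm{MI}(\mathcal X_\pi)\ge(1-3\delta)H(\Theta)-1 .$$

*The same conclusions hold for every $d$ with stationary kernels that depend only on the first coordinate.*

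**Corollary 3.** *For all large $k$ there is a unit-variance isotropic GP on a line, with unknown bandwidth and $H(\Theta)=\lfloor k/8\rfloor\log2$, with the following properties. Under both criteria, the best a priori value and the known-parameter term of (3.1) are $O(\sqrt k)$, while the best sequential value is $H(\Theta)\pm O(\sqrt k)$. Moreover, $k$ sequential observations identify the bandwidth with probability $1-o(1)$, whereas an a priori design needs $\Omega(k^{3/2})$ observations to succeed with probability $1/2$.*

So the coefficient of $H(\Theta)$ in (3.1) cannot be replaced by any constant below one, even if $\mathrm{ORC}$ is multiplied by a factor $o(\sqrt k)$.

Our main result shows that the parameter entropy can nevertheless be removed from the bound, at a price that matches this example. Let $\mathrm{RND}\le\mathrm{APR}$ be the average gain of a uniformly random set of $k$ locations.

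**Theorem 4.** *Every stationary instance satisfies*
$$\mathrm{SEQ}\le C\,k\log\Bigl(1+\frac{1+\mathrm{RND}}{\sqrt k}\Bigr)\le C\sqrt k\,(1+\mathrm{APR}),$$
*where $C$ depends only on $d$ and $\rho$.*

**Corollary 5.** *Fix $d$ and $\rho\ge1$, and let $k\ge2^{17}$. The following hold up to factors depending only on $d$ and $\rho$, with suprema over stationary instances.*

1. *For $1\le N\le k$, $\ \sup\{\mathrm{SEQ}:\mathrm{APR}\le N\}\asymp k\log(1+N/\sqrt k)$.*
2. *Over instances with $\mathcal K_\theta(0)=1$ for all $\theta$, $\ \sup \mathrm{SEQ}/\mathrm{APR}\asymp\sqrt k$.*
3. *Over finely discretized instances, the supremum of $\sup_\pi\mathrm{MI}(\mathcal X_\pi)/(1+\max_{\mathcal A}\mathrm{MI}(\mathcal X_{\mathcal A}))$ is of order $\sqrt k$.*

## 5 Exploiting the field in order to explore the kernel

### 5.1 Reading the bandwidth at a peak

An exploration–exploitation strategy first learns the kernel and then uses it to measure the field. The policy in Theorem 2 works in the opposite order.

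The field contains $n$ sinusoids of total variance $\delta$. At a fixed location their phases are unrelated, so the signal is weak. In the first round, the policy estimates the phases at locations where the bandwidth has no effect. In the second, it visits locations where the estimated phases line up. There the amplitude is of order $\delta\sqrt n$, and the common phase reveals part of the bandwidth. This resembles training followed by equal gain beamforming in wireless communication (Love & Heath, 2003). The Chinese remainder theorem lets us realize it on a line with one bandwidth parameter.

For $\delta\asymp k^{-1/2}$, a fixed location yields $O(k^{-1/2})$ nats about the bandwidth, while a peak yields a constant number.

### 5.2 Why no policy does better

Suppose that a random design gains $N$ nats. The proof of Theorem 4 shows that, on average, the kernel has $O(N)$ significant frequency cells. It also shows that a small amount of side information locates all but $O(N/k)$ of the spectral mass, apart from rare exceptions. Aligning the cells that remain gives a squared amplitude of order at most $N\cdot N/k$. Each observation then yields about $\log(1+N^2/k)$ nats.

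The difficult step is to locate the spectrum. Small information gain controls only a truncated prediction error, and removing the truncation directly loses a logarithm. We avoid this loss by testing the prediction error against the missed part of the field. That part is Gaussian, so an $L^{4/3}$ bound on the error suffices.

## 6 Nonstationary GPs

Theorem 4 fails without stationarity.

**Proposition 6.** *For all large $k$ there is a prior on $k$ nonstationary kernels, with variances at most one, for which $\mathrm{APR}=O(\log k)$ and $\mathrm{SEQ}=\Omega(k)$.*

## 7 Conclusions

The parameter entropy in the bound of Krause and Guestrin is needed in full, even for one unknown bandwidth. For unit-variance stationary kernels on grids of fixed dimension, with unit noise, the worst-case ratio of sequential to a priori gain is of order $\sqrt k$. A uniformly random design is always within this factor of the best policy.

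Our examples use oscillating kernels, exponentially many bandwidths and very long transects. We do not claim the same separation for the exponential or Gaussian kernel, or for isotropic kernels in dimension $d\ge2$.

## A Proofs

We write $\mathrm e(t)=\exp(2\pi i t)$. The law $\mathcal{CN}(0,v)$ is the circular complex Gaussian with second absolute moment $v$.

### A.1 The two criteria

*Proof of Proposition 1.* Let
$$D_{\mathcal A}=\log\frac{p(\mathcal X_{\mathcal A}\mid F)}{p(\mathcal X_{\mathcal A}\mid\mathcal X_{\mathcal V\setminus\mathcal A})}.$$
Then $G(\pi)-\mathrm{MI}(\mathcal X_\pi)=\mathbb E D_\pi$ and $\mathbb ED_{\mathcal A}=\kappa_{\mathcal A}$. Also $\kappa_{\mathcal A}=H(\mathcal X_{\mathcal A}\mid\mathcal X_{\mathcal V\setminus\mathcal A})-H(\xi_{\mathcal A})$. Subadditivity and the Gaussian maximum entropy inequality give the variance bound.

The event $\{\pi=\mathcal A\}$ depends only on $\mathcal X_{\mathcal A}$. Integrating first over $\mathcal X_{\mathcal A}$, given $F$ and $\mathcal X_{\mathcal V\setminus\mathcal A}$, gives
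$$\mathbb E\bigl[e^{-D_{\mathcal A}}\mathbf 1\{\pi=\mathcal A\}\bigr]=\Pr(\pi=\mathcal A).$$
Hence $\mathbb Ee^{-D_\pi}=1$, and $\mathbb ED_\pi\ge0$ by Jensen's inequality.

Finally, Pinsker's inequality gives $\mathbb E(D_{\mathcal A})_-\le\mathbb E(e^{-D_{\mathcal A}}-1)_+\le\sqrt{\kappa_{\mathcal A}}$. Thus $\mathbb ED_\pi\le\sum_{\mathcal A}\mathbb E(D_{\mathcal A})_+\le\sum_{\mathcal A}(\kappa_{\mathcal A}+\sqrt{\kappa_{\mathcal A}})$. □

### A.2 The example

*Proof of Theorem 2.*

**A code.** Let $\mathbb S$ be the complex unit circle and put $r=6/(\delta\sqrt n)$. We have $|\mathrm e(t)-1|\ge4|t|$ for $|t|\le1/2$. So for uniform $u\in\mathbb S^n$ and any fixed $u'\in\mathbb S^n$, Markov's inequality gives
$$\Pr(\|u-u'\|\le r\sqrt n)\le e^n\Bigl(\int_{\mathbb R}e^{-16t^2/r^2}dt\Bigr)^n=\Bigl(\frac{e\sqrt\pi\,r}4\Bigr)^n\le\Bigl(\frac8{\delta\sqrt n}\Bigr)^n .$$
By the usual maximal packing argument, there are $m$ codewords in $\mathbb S^n$ at pairwise distances greater than $r\sqrt n=6/\delta$.

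**The kernel.** Take distinct primes $p_1,\dots,p_n,q_1,\dots,q_n>k^3$. Let $q=\prod_t q_t$ and $L_0=q\prod_jp_j$, and define
$$\mathcal K(x)=b+\frac\delta n\sum_{j=1}^n\cos\Bigl(2\pi\Bigl(\frac1{p_j}+\frac1q\Bigr)x\Bigr).$$
For each codeword $u$, the Chinese remainder theorem gives a positive integer $\nu$ with
$$\nu\equiv1\pmod{p_j}\ \text{ for all }j,\qquad|\mathrm e(\nu/q_t)-u_t|\le4k^{-3}\ \text{ for all }t.$$
Its bandwidth is $\theta=1/\nu$. The separation of the codewords makes these bandwidths distinct. On the integers, the GP with kernel $\mathcal K(x/\theta)$ can be written as
$$F(x)=\sqrt b\,g_0+\sqrt{2\delta/n}\;\operatorname{Re}\Bigl[\mathrm e(\nu x/q)\sum_{j=1}^ng_j\,\mathrm e(x/p_j)\Bigr],$$
where $g_0\sim\mathcal N(0,1)$, $g_1,\dots,g_n\sim\mathcal{CN}(0,1)$ and $\Theta$ are independent.

**Fixed designs.** With or without conditioning on $\theta$, the covariance of $\mathcal X_{\mathcal A}$ is $I+b\mathbf 1\mathbf 1^\top+M$, where $M\succeq0$ and $\operatorname{tr}M=|\mathcal A|\delta$. For $|\mathcal A|=k$, the gain is therefore at most
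$$\tfrac12\log\det(I+b\mathbf 1\mathbf 1^\top+M)\le\tfrac12\log(1+bk)+\tfrac12k\delta .$$
In the same way, $I(\Theta;\mathcal X_{\mathcal A})\le I(\Theta;\mathcal X_{\mathcal A}\mid g_0)\le\frac12|\mathcal A|\delta$ for every $\mathcal A$.

The field has period $L_0$. Averaging unselected measurements in one residue class, and applying Proposition 1, shows that $\max_{|\mathcal A|=k}\kappa_{\mathcal A}\to0$ as $L\to\infty$. This proves parts 1 and 2.

**Ideal measurements.** Put $u_0=1$ and $\Gamma(z)=\sqrt{2\delta/n}\sum_jg_jz_j$. Given $z\in\mathbb S^n$ and $t\in\{0,\dots,n\}$, choose $x$ modulo $L_0$ so that $|\mathrm e(x/p_j)-z_j|\le4k^{-3}$ for all $j$, and
$$x\equiv0\pmod q\ \text{ if }t=0,\qquad x\equiv q/q_t\pmod q\ \text{ if }t\ge1 .$$
This choice does not involve $\theta$. The value $F(x)$ differs from the *ideal value*
$$\sqrt b\,g_0+\operatorname{Re}[u_t\Gamma(z)]$$
by at most $8k^{-3}\|g\|$, where $g=(g_1,\dots,g_n)$. We place successive observations in successive periods, so they are distinct and lie in $[0,kL_0)$.

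By the chain rule, the KL divergence between the real and ideal experiments is at most $32k^{-5}\mathbb E\|g\|^2\le4k^{-4}$. Their total variation distance is thus at most $1/k$. We analyse the ideal experiment.

Measure at $(z,t)$, $(-z,t)$, $(-iz,t)$ and $(iz,t)$. Half-differences cancel $g_0$ and give one complex *reading* $u_t\Gamma(z)+\zeta$, with $\zeta\sim\mathcal{CN}(0,1)$.

**Round one.** Take $n$ readings with $t=0$, letting $z$ run through the rows of the Fourier matrix $(\mathrm e(jl/n))_{j,l}$. They equal $\sqrt{2\delta}\,Ug+\zeta$ for a unitary $U$. Put $\gamma=2\delta/(1+2\delta)$. The posterior means $\hat g_j$ are independent $\mathcal{CN}(0,\gamma)$ variables. The errors $g_j-\hat g_j$ are independent $\mathcal{CN}(0,1-\gamma)$ variables, independent of $\hat g$.

Set $z^*_j=\overline{\hat g_j}/|\hat g_j|$. Then
$$\Gamma(z^*)=\sqrt{2\delta/n}\sum_j\bigl(|\hat g_j|+z_j^*(g_j-\hat g_j)\bigr).$$
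Its mean is the known number $a=\delta\sqrt{\pi n/(1+2\delta)}\ge\delta\sqrt n$, and $\mathbb E|\Gamma(z^*)-a|^2\le2\delta$.

**Round two.** Take readings at $(z^*,t)$ for $t=1,\dots,n$, obtaining the vector $Y=\Gamma(z^*)u+\zeta$. The remaining $k-8n$ observations are placed at residue zero. By Chebyshev's inequality, except with probability $2\delta+1/(9n)$, we have $|\Gamma(z^*)-a|\le1$ and $\|\zeta\|\le2\sqrt n$. In that case $\|Y-au\|\le3\sqrt n$.

The points $au$ are more than $6\sqrt n$ apart, so the nearest one identifies $u$. In the real experiment, the error probability is at most $2\delta+1/(9n)+1/k\le3\delta$. Fano's inequality gives
$$G(\pi)\ge I(\Theta;\mathcal X_\pi)\ge(1-3\delta)\log m-\log2 .$$
The family of sets that $\pi$ can select does not depend on $L$. Hence $G(\pi)-\mathrm{MI}(\mathcal X_\pi)\to0$ as $L\to\infty$, by Proposition 1. This proves part 3.

For $d>1$, apply the same argument to the first coordinate. □

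*Proof of Corollary 3.* Take $\delta=16/\sqrt n$, $b=1-\delta$ and $m=2^n$. Then $k\delta$ and $\delta H(\Theta)$ are $O(\sqrt k)$. The claims about values follow from Theorem 2, Proposition 1 and (3.1). By Fano's inequality and part 2 of Theorem 2, success probability $1/2$ requires $\frac12|\mathcal A|\delta\ge\frac12\log m-\log2$. Hence $|\mathcal A|=\Omega(k^{3/2})$. □

### A.3 The upper bound

Here $C$ and the constants in $\lesssim$ depend only on $d$ and $\rho$. Put
$$N=1+\mathrm{RND},\qquad\Lambda=\log(3k)>1 .$$
We write $\mathbb E_\theta$ for expectation given $\Theta=\theta$, and $\mathbb E_x$ for the average over $x\in\mathcal V$.

The first lemma applies the selection bias argument of Russo and Zou (2016).

**Lemma 7.** *Suppose that $F=F^\circ+F^\flat$, where the summands are independent and $F^\flat$ is a centred GP with variances at most $v$. For every policy and every $t\le k$,*
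$$\mathbb E\,F^\flat(x_t)^2\le2v(1+kv).$$

*Proof.* Assume $v>0$ and condition on $F^\circ$. Each predictive distribution is then Gaussian with variance at most $1+v$. Thus $I(F^\flat;x_t)\le I(F^\flat;\mathcal X_\pi)\le kv/2$. For a fixed $x$ we have $\mathbb E\exp(F^\flat(x)^2/(4v))\le\sqrt2$. The Donsker–Varadhan inequality, applied against the product of the laws of $F^\flat$ and $x_t$, gives
$$\mathbb EF^\flat(x_t)^2/(4v)\le kv/2+\log\sqrt2 .\qquad\square$$

**Frequency cells.** By Herglotz's theorem, $\mathcal K_\theta(x)=\int\cos(2\pi\omega\cdot x)\,d\mu_\theta(\omega)$ for a measure $\mu_\theta$ on $(\mathbb R/\mathbb Z)^d$ of mass at most $\rho$. Partition this torus into cells
$$Q_j=j/L+[-\tfrac1{2L},\tfrac1{2L})^d,\qquad j\in\mathbb Z_L^d,$$
and let $\lambda_j=\mu_\theta(Q_j)$. Given $\theta$, realize the field as
$$F=\sum_jF_j,\qquad F_j(x)=\operatorname{Re}\int_{Q_j}\mathrm e(\omega\cdot x)\,dZ(\omega),$$
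where $Z$ is circular complex Gaussian noise of intensity $2\mu_\theta$. The $F_j$ are independent stationary GPs with variances $\lambda_j$. Define
$$s_\theta=\sum_j\min\{1,k\lambda_j\}\le k\rho,\qquad S_\theta=\{j:\lambda_j>1/k\}.$$
We call the cells in $S_\theta$ *heavy*. Note that $|S_\theta|\le s_\theta$ and $\sum_{j\notin S_\theta}\lambda_j\le s_\theta/k$.

**Lemma 8.** $\mathbb E\,s_\Theta\lesssim N$.

*Proof.* Fix $\theta$ and write $s=s_\theta$. Scale $\mu_\theta$ down on each cell to mass $\min\{\lambda_j,1/k\}$. Call the resulting measure $\tilde\mu$ and its kernel $\tilde{\mathcal K}$. Then $\mathcal K_\theta-\tilde{\mathcal K}$ is positive semidefinite.

Let $D(\omega)=\mathbb E_x\mathrm e(\omega\cdot x)$. It satisfies $|D(\omega)|\le\prod_i\min\{1,(2L\|\omega_i\|)^{-1}\}$, where $\|\omega_i\|$ is the distance to the integers. Hence $\sum_j\sup_{\omega'\in Q_j}|D(\omega-\omega')|^2\lesssim1$ for every $\omega$. Since each cell has mass at most $1/k$,
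$$\mathbb E_{x,y}\tilde{\mathcal K}(x-y)^2\le\iint|D(\omega-\omega')|^2\,d\tilde\mu(\omega)\,d\tilde\mu(\omega')\lesssim s/k^2 .$$

Let $M$ be the matrix of $\tilde{\mathcal K}$ on a uniformly random $k$-set $\mathcal A$. Then $\operatorname{tr}M=s$, and
$$\mathbb E\operatorname{tr}M^2\le s^2/k+k^2\,\mathbb E_{x,y}\tilde{\mathcal K}(x-y)^2\le Cs,$$
where we take $C\ge1$. For $t=1/C$,
$$2\,\mathbb E_{\mathcal A}G(\mathcal A\mid\theta)\ge\mathbb E\log\det(I+tM)\ge ts-\tfrac12t^2Cs=\frac s{2C}.$$
Now average over $\theta$. Conditioning reduces entropy, so $\sum_\theta P(\theta)G(\mathcal A\mid\theta)\le G(\mathcal A)$. □

**A posterior copy.** Observe $\mathcal X_{\mathcal A}$ on a uniformly random $k$-set $\mathcal A$. Using fresh randomness, draw $(\Theta',F')$ from the posterior of $(\Theta,F)$. The two pairs have the same law, and $I(\Theta;\Theta')\le N$ by data processing. Put $h=F-F'$. The next lemma uses a standard comparison of information with Hellinger risk (*cf.* Haussler & Opper, 1997).

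**Lemma 9.** $\mathbb E\,\mathbb E_x\min\{h(x)^2,1\}\lesssim N/k$.

*Proof.* Let $\phi_u\in L^2(\mathbb R)$ be the square root of the $\mathcal N(u,1)$ density, so that $\|\phi_u-\phi_v\|^2=2(1-e^{-(u-v)^2/8})$. Define
$$\mathrm{err}(x,\mathcal B)=\mathbb E\bigl\|\phi_{F(x)}-\mathbb E[\phi_{F(x)}\mid\mathcal X_{\mathcal B}]\bigr\|^2 .$$
This quantity is nonincreasing in $\mathcal B$. We have $\mathrm{KL}(p\,\|\,q)\ge\|\sqrt p-\sqrt q\|^2$, and conditional means minimize squared error. So for $x\notin\mathcal B$,
$$\mathrm{err}(x,\mathcal B)\le I(F;\mathcal X_x\mid\mathcal X_{\mathcal B}).$$

Reveal $\mathcal A$ in random order. The expected increments of the gain sum to $\mathrm{RND}$. They are nonincreasing, by exchangeability and because conditioning reduces entropy. Hence $\mathbb E\,\mathrm{err}(x,\mathcal B)\le N/k$ when $x$ is uniform and $\mathcal B$ is a uniform $(k-1)$-subset of $\mathcal V\setminus\{x\}$.

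If $x$ and $\mathcal A$ are independent, we obtain such a set $\mathcal B\subset\mathcal A$ by deleting $x$ when it is present, and a random element otherwise. Thus $\mathbb E\,\mathrm{err}(x,\mathcal A)\le N/k$. Finally, $F$ and $F'$ are independent and identically distributed given the data, so this expectation equals $\mathbb E\,\mathbb E_x(1-e^{-h(x)^2/8})$. □

**Windowed Fourier coefficients.** Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put $w(x)=\prod_i\psi((x_i+\frac12)/L)$, so that $\mathbb E_xw^2\ge3^{-d}$. For a real function $f$ on $\mathcal V$ and $l\in\mathbb Z_L^d$, let
$$c_l(f)=\mathbb E_x\,w(x)f(x)\,\mathrm e(-l\cdot x/L).$$
Parseval's identity gives $\sum_lc_l(f)\overline{c_l(f')}=\mathbb E_xw^2ff'$.

Let $R=\lceil k^{1/(4d)}\rceil$. Call $j$ and $l$ *neighbours* if $l$ is within cyclic $\ell_\infty$ distance $R$ of $j$ or of $-j$. Let $\hat w(\omega)=\mathbb E_xw(x)\mathrm e(\omega\cdot x)$. Summing by parts $3d$ times in one coordinate gives $|\hat w(\omega)|\lesssim(1+L\max_i\|\omega_i\|)^{-3d}$. Also
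$$\mathbb E_\theta|c_l(F_j)|^2=\frac12\int_{Q_j}\bigl(|\hat w(\omega-l/L)|^2+|\hat w(-\omega-l/L)|^2\bigr)\,d\mu_\theta .$$
Therefore
$$\sum_{l\text{ not a neighbour of }j}\mathbb E_\theta|c_l(F_j)|^2\lesssim\lambda_jR^{-5d}\le\lambda_j/k. \tag{A.1}$$

Let $\Omega(\theta)$ be the set of neighbours of cells in $S_\theta$, and put $\Omega'=\Omega(\Theta')$. Condition on $\Theta'$, apply (A.1) to its heavy cells and Parseval's identity to the others, and use Lemma 8. This gives
$$\mathbb E\sum_{l\notin\Omega'}|c_l(F')|^2\lesssim N/k. \tag{A.2}$$

We now describe the part of the spectrum that the posterior copy usually misses. With $\eta=1/(12\Lambda^2)$, set
$$B_\theta=\{l:\Pr(l\in\Omega'\mid\Theta=\theta)\le\eta\},$$
$$J_\theta=\{j:\text{all neighbours of }j\text{ lie in }B_\theta\},\qquad\tau_\theta=\sum_{j\in J_\theta}\lambda_j .$$
These depend on $\theta$ alone, not on the realized field.

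**Lemma 10.** $\mathbb E\min\{\tau_\Theta,k^{-1/4}\}\lesssim N/k$.

*Proof.* Both $F(x)$ and $F'(x)$ are mixtures of centred Gaussians of variance at most $\rho$. So for a suitable $h_0=C\sqrt\Lambda\ge1$ we have $\mathbb E[h(x)^2\mathbf 1\{|h(x)|>h_0\}]\lesssim1/k$. Define
$$\varepsilon_\theta=\mathbb E_\theta\Bigl[\mathbb E_x\min\{h^2,1\}+\mathbb E_xh^2\mathbf 1\{|h|>h_0\}+\sum_{l\notin\Omega'}|c_l(F')|^2+\frac{\mathbb E_xF'^2}k\Bigr].$$
By Lemma 9 and (A.2), $\mathbb E\varepsilon_\Theta\lesssim N/k$. It therefore suffices to prove $\tau_\theta\lesssim\varepsilon_\theta$ whenever $\varepsilon_\theta\le k^{-1/4}$.

Fix such a $\theta$ and drop the subscripts. Let $\|\cdot\|_p$ be the $L^p$ norm under $\mathbb E_\theta\mathbb E_x$. Splitting $|h|$ at $1$ and at $h_0$ gives
$$\|h\|_2^2\lesssim\Lambda\varepsilon,\qquad\|h\|_{4/3}\le2\sqrt\varepsilon+h_0\varepsilon^{3/4}\lesssim\sqrt\varepsilon. \tag{A.3}$$

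If the real and imaginary parts of $Y$ are centred and jointly Gaussian, then $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. For such a $Y$ and for $l\in B$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\theta\bigl[|Y|^2\mathbf 1\{l\in\Omega'\}\bigr]\le\sqrt{3\eta}\;\mathbb E_\theta|Y|^2=\frac{\mathbb E_\theta|Y|^2}{2\Lambda}. \tag{A.4}$$
No independence between $Y$ and $\Omega'$ is needed here.

Let $\beta=\sum_{l\in B}\mathbb E_\theta|c_l(F)|^2$. Use (A.4) on the event $l\in\Omega'$, and $F=h+F'$ on its complement. This gives $\beta\le\beta/2+2\|h\|_2^2+2\varepsilon$, so $\beta\lesssim\Lambda\varepsilon$. Since $F'=F-h$,
$$\sum_{l\in B}\mathbb E_\theta|c_l(F')|^2\lesssim\Lambda\varepsilon. \tag{A.5}$$

Now let $U=\sum_{j\in J}F_j$. For every $x$ we have $U(x)\sim\mathcal N(0,\tau)$ and $\mathbb E_\theta U(x)F(x)=\tau$. Hence
$$3^{-d}\tau\le\mathbb E_\theta\mathbb E_xw^2UF\le\|U\|_4\|h\|_{4/3}+\mathbb E_\theta\sum_l|c_l(U)|\,|c_l(F')| .$$
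The first term is $\lesssim\sqrt{\tau\varepsilon}$ by (A.3). Cover the sum by three ranges and apply Cauchy–Schwarz to each.

- The range $l\notin\Omega'$ contributes at most $\sqrt{\tau\varepsilon}$, by the definition of $\varepsilon$.
- If $l\notin B$, then $l$ is not a neighbour of any $j\in J$. By (A.1), $\sum_{l\notin B}\mathbb E_\theta|c_l(U)|^2\lesssim\tau/k$. This range contributes $\lesssim\sqrt{\tau/k}\,\|F'\|_2\le\sqrt{\tau\varepsilon}$.
- The range $l\in B\cap\Omega'$ contributes $\lesssim\sqrt{\tau/\Lambda}\,\sqrt{\Lambda\varepsilon}$, by (A.4) with $Y=c_l(U)$ and by (A.5).

Thus $\tau\lesssim\sqrt{\tau\varepsilon}$, which gives $\tau\lesssim\varepsilon$. □

*Proof of Theorem 4.* Fix a policy. Lemma 7, applied given $\theta$ with $F^\flat=F$, and the maximum entropy inequality give
$$G(\pi)\le\tfrac k2\log\bigl(1+2\rho(1+k\rho)\bigr)\lesssim k\Lambda .$$
This proves the theorem when $N>k^{5/8}$. Assume from now on that $N\le k^{5/8}$. We construct side information $W$, which is used only in the analysis and is not shown to the policy.

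**A list of cells.** Let $r=\lceil12\Lambda^3\rceil$. Given $\Theta$, draw $\Theta'_1,\dots,\Theta'_r$ independently from the conditional law of $\Theta'$, and independently of $Z$ and the noise. Conditional independence gives
$$I(\Theta'_{1:r};\mathcal X_\pi)\le I(\Theta'_{1:r};\Theta)\le rN .$$
Let $T$ be the set of cells with a neighbour in $\bigcup_i\Omega(\Theta'_i)$. Then $|T|\lesssim k^{1/4}\sum_is_{\Theta_i'}$. Hence $|T|\lesssim\Lambda^3k^{5/4}$ always, and $\mathbb E|T|\lesssim\Lambda^3k^{1/4}N$.

Given $\theta$, a cell outside $J_\theta$ is absent from $T$ with probability at most $(1-\eta)^r\le1/k$. Therefore
$$\mathbb E_\theta\sum_{j\notin T}\lambda_j\le\tau_\theta+\rho/k. \tag{A.6}$$

**Describing the listed cells.** We use a Taylor expansion within each cell, as is usual for narrow frequency bands (*cf.* Chen et al., 2016). Expanding $\mathrm e((\omega-j/L)\cdot x)$ gives, for $x\in\mathcal V$,
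$$F_j(x)=\operatorname{Re}\Bigl[\mathrm e(j\cdot x/L)\sum_{\alpha\in\mathbb Z_{\ge0}^d}(x/L)^\alpha Z_{j,\alpha}\Bigr],\qquad(\mathbb E_\theta|Z_{j,\alpha}|^2)^{1/2}\le\sqrt{2\lambda_j}\,\frac{4^{|\alpha|}}{\alpha!}.$$
By Minkowski's inequality,
$$\bigl(\mathbb E_\theta\max_{x\in\mathcal V}F_j(x)^2\bigr)^{1/2}\lesssim\sqrt{\lambda_j}. \tag{A.7}$$

Define $\tilde F_j$ by keeping the terms with $|\alpha|\le3\Lambda$, and rounding the real and imaginary parts of their coefficients to multiples of $k^{-3}$. Since $\sum_{|\alpha|>3\Lambda}4^{|\alpha|}/\alpha!\le2^{-3\Lambda}e^{8d}$,
$$\bigl(\mathbb E_\theta\max_{\mathcal V}|F_j-\tilde F_j|^2\bigr)^{1/2}\lesssim2^{-3\Lambda}+\Lambda^dk^{-3}\lesssim k^{-2}.$$

Let $\tilde F=\sum_{j\in T}\tilde F_j$. Given $T$, this function is specified by $O(\Lambda^d|T|)$ integers. Each has conditional second moment $O(k^6)$, and hence conditional entropy $O(\Lambda)$. So
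$$H(\tilde F\mid T)\lesssim\Lambda^{d+4}k^{1/4}N .$$

**The remainder at the selected locations.** Write
$$\Delta=F-\tilde F=\sum_{j\in T}(F_j-\tilde F_j)+\sum_{j\in S_\theta\setminus T}F_j+\sum_{j\notin S_\theta\cup T}F_j .$$
Condition on $\theta$ and $T$. Given $\theta$, the set $T$ is independent of the field components and the noise. The second moments of the three sums at $x_t$ are bounded as follows.

- The first is $\lesssim(|T|k^{-2})^2\lesssim1/k$.
- The second is $\lesssim\bigl(\sum_{j\in S_\theta\setminus T}\sqrt{\lambda_j}\bigr)^2\le s_\theta\sum_{j\notin T}\lambda_j$, by (A.7).
- The third is at most $2s_\theta(1+s_\theta)/k$, by Lemma 7 with $v=s_\theta/k$.

Averaging over $T$ and using (A.6), we obtain for every $t$
$$\mathbb E_\theta\Delta(x_t)^2\le v_\theta,$$
where $v_\theta$ is $C\bigl(s_\theta\tau_\theta+(1+s_\theta)^2/k\bigr)$ rounded up to a multiple of $1/k$. Since $v_\theta\lesssim k$, we have $H(v_\Theta)\lesssim\Lambda$.

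**Adding up.** Let $W=(\Theta'_{1:r},\tilde F,v_\Theta)$. The estimates above give
$$I(W;\mathcal X_\pi)\le rN+H(\tilde F\mid T)+H(v_\Theta)\lesssim\Lambda^{d+4}k^{1/4}N .$$
The value $\tilde F(x_t)$ is determined by $W$ and the earlier observations. The noise $\xi_{x_t}$ is independent of $(\Delta(x_t),v_\Theta)$, because $x_t$ is a new location. Thus
$$H(\mathcal X_{x_t}\mid\mathcal X_{x_1},\dots,\mathcal X_{x_{t-1}},W)\le H(\Delta(x_t)+\xi_{x_t}\mid v_\Theta)\le\tfrac12\mathbb E\log\bigl(2\pi e(1+v_\Theta)\bigr).$$
Summing over $t$ gives
$$G(\pi)\lesssim\Lambda^{d+4}k^{1/4}N+k\,\mathbb E\log(1+v_\Theta). \tag{A.8}$$

Put $y_\theta=1+s_\theta+k\min\{\tau_\theta,k^{-1/4}\}$. Lemmas 8 and 10 give $\mathbb Ey_\Theta\lesssim N$. If $\tau_\theta\le k^{-1/4}$, then $v_\theta\lesssim y_\theta^2/k$, and so $\log(1+v_\theta)\lesssim\log(1+y_\theta/\sqrt k)$. The event $\tau_\Theta>k^{-1/4}$ has probability $\lesssim k^{-3/4}N$ by Lemma 10, and $\log(1+v_\Theta)\lesssim\Lambda$ always. By (A.8) and Jensen's inequality,
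$$G(\pi)\lesssim\Lambda^{d+4}k^{1/4}N+k\log(1+N/\sqrt k).$$
Since $N\le k^{5/8}$, the first term is $\lesssim\min\{\sqrt k\,N,\,k\}\lesssim k\log(1+N/\sqrt k)$. □

### A.4 Consequences

*Proof of Corollary 5.* The upper bounds follow from Theorem 4. For part 2 we also use $\mathrm{APR}\ge\frac12\log2$. For part 3 we use $\mathrm{MI}(\mathcal X_\pi)\le G(\pi)$ and $\mathrm{APR}\le1+\max_{\mathcal A}\mathrm{MI}(\mathcal X_{\mathcal A})$. The lower bounds in parts 2 and 3 follow from Theorem 2 with the parameters of Corollary 3.

For the lower bound in part 1, take
$$b=0,\qquad\delta=\max\{16/\sqrt n,\ N/(8k)\},\qquad m=\lfloor(\delta\sqrt n/8)^n\rfloor .$$
The policy of Theorem 2 gains $\gtrsim k\log(1+\delta\sqrt k)$. Use this prior with probability $p=\min\{1,N/(k\delta)\}$, and the zero kernel otherwise. Every location then has variance $p\delta$, so $\mathrm{APR}\le pk\delta/2\le N$. By concavity of entropy,
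$$\mathrm{SEQ}\gtrsim pk\log(1+\delta\sqrt k).$$
If $\delta=N/(8k)$, then $p=1$ and the claim follows. Otherwise $\delta\asymp k^{-1/2}$ and $N\lesssim\sqrt k$. Then $p\gtrsim N/\sqrt k$, so $\mathrm{SEQ}\gtrsim\sqrt k\,N\ge k\log(1+N/\sqrt k)$. □

*Proof of Proposition 6.* Let $\Theta$ be uniform on $\{1,\dots,k\}$, and let all field values be independent given $\Theta$. Take $k$ blocks of $k$ locations. The variance is one in block $\Theta$ and zero in the other blocks.

The binary-input channel with output laws $\mathcal N(0,1)$ and $\mathcal N(0,2)$ has positive capacity. By the channel coding theorem, it has a code with $k$ words, length $O(\log k)$ and error probability at most $1/2$. Add one location for each position of the code, with variance equal to the corresponding bit of the word for $\Theta$.

The prior variances of any $k$ locations sum to $O(\log k)$, so $\mathrm{APR}=O(\log k)$. A policy can read the added locations, decode, and spend its remaining observations in the decoded block. Conditioning its entropy on $\Theta$ shows that it gains at least $\frac14(k-O(\log k))\log2$. □
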